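# Consistent Estimators for Conditional Expectations Given Invariant σ-Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Kolmogorov's conditional expectation $E(f|\mathcal G)$ can be estimated consistently under every distribution. We treat σ-algebras of events that are invariant under a Borel equivalence relation, which include $\sigma(X)$ and the tail and exchangeable σ-algebras. The best worst-case limiting $\mathcal L^1$-error is exactly $\omega/4$, where $\omega$ is the oscillation of $f$ on the part of $\mathcal G$ that is not countably generated. Among $\mathcal G$-measurable estimators it is exactly $\omega/2$, and a plug-in estimator attains this value. Hence a plug-in estimator is consistent whenever any estimator is. We also count the iterated limits that are needed when one does not suffice. For events that are insensitive to changes on an ideal of coordinates, the count is one, two or infinite. The tail σ-algebra needs two limits, and no finite number suffices for changes of density zero.

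## 1 Introduction

Kolmogorov's conditional expectation is defined for every σ-algebra, whereas statistical theory deals almost entirely with conditioning on a random variable. Many natural kinds of information are not of that form. The long-run behavior of a time series is described by the tail σ-algebra, and the features that are unaffected by a group of symmetries by the invariant σ-algebra. The information common to two views $X$ and $X'$ of an object is $\sigma(X)\cap\sigma(X')$. In each case $E(f|\mathcal G)$ is the best predictor of $f$ that uses only this information.

Grünewälder (2018) estimates $E(f|\mathcal G)$ by choosing finite σ-algebras $\mathcal G_1\subseteq\mathcal G_2\subseteq\dots\subseteq\mathcal G$ and plugging the empirical measure into $E(f|\mathcal G_n)$. That paper shows that no infinite σ-algebra is a VC-class, and it derives rates for dyadic approximations of the Borel-algebra under a density assumption. This raises a more basic question. *For which $f$ and $\mathcal G$ does a consistent estimator exist, and can another method succeed where all plug-in estimators fail?*

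A density assumption hides the difficulty. Up to the null sets of a fixed σ-finite measure, every σ-algebra of Borel sets is countably generated, so one sequence $\mathcal G_n$ serves all distributions with a density. Without that assumption each distribution still has a suitable sequence, but the data must find it. We show that for invariant σ-algebras the data do not help: if no sequence fixed in advance works, then no estimator works.

**Comparison.** For $\mathcal G=\sigma(X)$, estimators that are consistent under all distributions go back to Stone (1977); see Györfi et al. (2002). Recent work such as Lê (2026) also conditions on a random variable. The closest result we know is that of Hanneke et al. (2021), who characterize the metric spaces that admit a universally consistent classifier. They condition on the full Borel-algebra of the covariate, and their impossible cases require a real-valued measurable cardinal. We condition on a smaller σ-algebra, and impossible cases occur on the circle with no set-theoretic assumption. Blackwell and Dubins (1975), Louveau and Mokobodzki (1997) and Jaffe (2022) study σ-algebras of our type for known measures.

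Our lower bounds borrow three ideas. Topological obstructions to consistency come from Le Cam and Schwartz (1960) and Dembo and Peres (1994). Randomly chosen singular distributions were used to defeat estimators by Devroye and Györfi (1990). The passage to general equivalence relations uses the dichotomy of Harrington, Kechris and Louveau (1990). Counting iterated limits follows Hansen (2011), who does so for spectral computations.

**Contribution.** To our knowledge the following results are new.

1. We compute the optimal limiting error for every Borel $f$ with values in $[0,1]$ and every Borel equivalence relation, and we give estimators that attain it (Prop. 3.1).
2. We show that an arbitrary intersection $\bigcap_t\sigma(X_t)$ admits consistent Borel estimators of all conditional probabilities if, and only if, it is countably generated (Prop. 3.2).
3. For $F_\sigma$ relations we give a penalized estimator that converges when first the sample size and then the penalty tend to infinity (Prop. 3.3).
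4. We determine the number of limits needed for every Borel ideal of coordinates (Prop. 3.4).

### 1.1 Preliminaries

The sample space $\mathbb S$ is Polish, $f:\mathbb S\to[0,1]$ is a known Borel function, and $S_1,S_2,\dots$ are i.i.d. with an unknown Borel law $P$. Regression is the case where $f$ is a coordinate of the sample. We write $\chi A$ for the characteristic function of $A$.

Given an equivalence relation $\sim$ on $\mathbb S$, a set is *invariant* if it is a union of classes, and $\mathcal G$ denotes the σ-algebra of invariant Borel sets. Except in Proposition 3.2, we assume that $\sim$ is a Borel subset of $\mathbb S^2$.

An *estimator* is a sequence of universally measurable maps $T_n:\mathbb S^n\times\mathbb S\to[0,1]$. It is *invariant* if $T_n(\mathbf s,\cdot)$ is $\mathcal G$-measurable for every sample $\mathbf s$. Its error is
$$e_P(T_n)=\int\|T_n(\mathbf s,\cdot)-E(f|\mathcal G)\|_{\mathcal L^1(P)}\,dP^n(\mathbf s),$$
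where the conditional expectation is taken under $P$. It is *consistent* if $e_P(T_n)\to0$ for every $P$. Put
$$R=\inf_T\ \sup_P\ \limsup_{n\to\infty}e_P(T_n),$$
and let $R_{\rm inv}$ be the same infimum over invariant estimators. Note that $P$ is fixed before $n$ grows.

For a finite σ-algebra $\mathcal G_n\subseteq\mathcal G$ and the empirical measure $P_n$, the plug-in estimator is
$$E_n(f|\mathcal G_n)=\sum_{A\text{ atom of }\mathcal G_n}\frac{P_n(f\chi A)}{P_n(A)}\,\chi A,\qquad 0/0:=0 .$$
It is invariant. We say that *$k$ limits suffice* if there are estimators indexed by $m_1,\dots,m_{k-1}\in\mathbb N=\{1,2,\dots\}$ such that, for every $P$,
$$\limsup_{m_1}\cdots\limsup_{m_{k-1}}\ \limsup_n\ e_P(T_{m_1,\dots,m_{k-1},n})=0 .$$

**Descriptive Set Theory.** We identify subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$. An *ideal* is a nonempty family of such sets that is closed under subsets and finite unions. The ideal of finite sets is $\mathrm{Fin}$. Let $\mathcal K$ be the space of nonempty compact subsets of $\{0,1\}^{\mathbb N}$ with the Hausdorff metric. A basic neighborhood of $K$ consists of the sets with the same initial segments of length $J$ as $K$. We use four known facts; the numbers refer to Kechris (1995).

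- **(F1)** If $A,A'$ are analytic and no point of $A$ is equivalent to a point of $A'$, then some set in $\mathcal G$ contains $A$ and misses $A'$ (14.14).
- **(F2)** If $C_1,C_2,\dots$ are Borel, then every Borel union of atoms of $\sigma(C_1,C_2,\dots)$ belongs to that σ-algebra (Blackwell's theorem, 14.16).
- **(F3)** Let $\approx$ be a Borel equivalence relation on a standard Borel space $W$. If no countable family of invariant Borel sets separates its classes, then there is a Borel map $\varphi:\{0,1\}^{\mathbb N}\to W$ such that $\varphi(z)\approx\varphi(z')$ exactly when $z$ and $z'$ differ in finitely many places (Harrington et al., 1990).
- **(F4)** If $\mathcal I\subseteq\{0,1\}^{\mathbb N}$ is Borel and not $F_\sigma$, then $\{K\in\mathcal K:K\cap\mathcal I=\emptyset\}$ is not Borel (Hurewicz; 21.18 and 27.4).

## 2 Invariant Sets and Families of Distributions

We first split off the part of $\mathcal G$ on which plug-in estimation works. We then construct distributions on the remainder that no estimator can handle.

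### 2.1 Smooth Sets

Call $B\in\mathcal G$ *smooth* if there are $C_1,C_2,\ldots\in\mathcal G$ such that any two inequivalent points of $B$ are separated by some $C_i$. By (F2), $\mathbb S$ is smooth if, and only if, $\mathcal G$ is countably generated. Define
$$\omega=\omega(f,\mathcal G)=\inf_{B\text{ smooth}}\ \sup\{|f(s)-f(s')|:\ s\sim s',\ s\notin B\},\tag{1}$$
with $\sup\emptyset=0$. A countable union of smooth sets is smooth, so the infimum is attained. Small oscillation allows approximation by an invariant function.

**Lemma 2.1** (Proof in A.1)**.** *Let $C\subseteq\mathbb S$ and $v:\mathbb S\to[0,1]$ be Borel, and let $c\ge0$. If $|v(s)-v(s')|\le c$ for all equivalent $s,s'\in C$, then some $\mathcal G$-measurable $g:\mathbb S\to[0,1]$ satisfies $|v-g|\le c/2$ on $C$.*

### 2.2 Copies of a Sequence Space

Let $V_j$ be the space of vectors over $\mathbb F_2$ indexed by binary words of length $j-1$, and put
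$$\mathbb W=\prod_{j\ge1}\big(\{0,1\}^j\times V_j\big).$$
For a Borel ideal $\mathcal I$, an *$\mathcal I$-copy with levels $p<q$* is a Borel map $\Phi:\{0,1\}\times\mathbb W\to\mathbb S$ such that
$$\Phi(y,z)\sim\Phi(y',z')\iff\{j:z_j\ne z_j'\}\in\mathcal I,$$
and such that $f(\Phi(0,z))\le p$ and $f(\Phi(1,z))\ge q$ for all $z$.

**Lemma 2.2** (Proof in A.2)**.** *If $0\le\delta<\omega$, then there is a $\mathrm{Fin}$-copy with $q-p>\delta$.*

### 2.3 Masked Flows

Fix an $\mathcal I$-copy $\Phi$ and $K\in\mathcal K$. We spread one bit over infinitely many coordinates, as in linear secret sharing, so that it can be flipped by altering the coordinates in any member of $K$. We then mask each coordinate with a one-time pad.

A *flow on $K$* is a map $\xi$ from finite binary words to $\mathbb F_2$ that satisfies $\xi(v)=\xi(v0)+\xi(v1)$ and vanishes at all words that are not initial segments of members of $K$. The flows form a compact group. Draw $\xi$ from its Haar measure, and draw $U_j$ uniformly from $\{0,1\}^j$, all independently. A *key* $\theta$ is a sequence of maps $\theta_j:\{0,1\}^j\to V_j$. Put
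$$Y=\xi(\emptyset),\qquad \xi_j=(\xi(v1))_{v\in\{0,1\}^{j-1}},\qquad Z_j=\big(U_j,\ \xi_j+\theta_j(U_j)\big).$$
Let $P_{K,\theta}$ be the law of $\Phi(Y,Z)$. We write $d\theta$ for the distribution under which all values $\theta_j(u)$ are independent and uniform. Finally, let $h=2\chi\{f\ge q\}-1$, so that $h(\Phi(y,z))=2y-1$.

**Lemma 2.3** (Proof in A.3)**.**

*(a) If $K\cap\mathcal I\neq\emptyset$, then $\int hg\,dP_{K,\theta}=0$ for every key and every bounded $\mathcal G$-measurable $g$.*

*(b) If $K\cap\mathcal I=\emptyset$, then $\int h\,E(f|\mathcal G)\,dP_{K,\theta}\ge(q-p)/2$ for every key.*

*(c) For every estimator and every $n$, the function*
$$\psi_n(K)=\iint T_n(\mathbf s,s)\,h(s)\;dP_{K,\theta}^{\,n+1}(\mathbf s,s)\,d\theta$$
*is continuous on $\mathcal K$.*

A good estimator therefore decides whether $K$ meets $\mathcal I$ by taking limits of continuous functions. This yields all of our lower bounds.

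**Corollary 2.1** (Proof in A.4)**.** *Suppose there is an $\mathcal I$-copy with levels $p<q$. If $\mathcal I$ has no largest element, then $R\ge(q-p)/4$ and $R_{\rm inv}\ge(q-p)/2$. If $\mathcal I$ is not $F_\sigma$, then no finite number of limits suffices.*

## 3 Conditioning

We begin with the exact error for Borel relations. We then remove the Borel assumption, and finally turn to iterated limits.

### 3.1 The Optimal Limiting Error

**Proposition 3.1** (Proof in B.1)**.** *For every Borel equivalence relation and every Borel $f:\mathbb S\to[0,1]$,*
$$R=\frac{\omega}{4}\qquad\text{and}\qquad R_{\rm inv}=\frac{\omega}{2}.$$
*Both infima are attained, the second by $E_n(f|\mathcal G_n)$ for a deterministic increasing sequence of finite σ-algebras $\mathcal G_n\subseteq\mathcal G$. In particular, if any estimator is consistent, then this plug-in estimator is consistent.*

For $f=\chi A$ the oscillation is $0$ or $1$. So either a plug-in estimator of $P(A|\mathcal G)$ is consistent, or $R=1/4$. In the second case the proof shows that it is optimal to ignore the sample and return $3/4$ on $A$ and $1/4$ elsewhere.

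Regularity of $f$ does not help. Consider the tail σ-algebra on $\{0,1\}^{\mathbb N}$, or the σ-algebra
$$\sigma(\cos2\pi s)\cap\sigma(\cos2\pi(s-\alpha))\quad\text{on }\mathbb R/\mathbb Z,\qquad\alpha\text{ irrational}.$$
In both cases the classes are countable and dense, and $\mathcal G$ is trivial under the uniform distribution. Smooth sets are therefore null, since otherwise one class would have full measure. Consequently $R=(\max f-\min f)/4$ for every continuous $f$. In the second example, conditioning on either cosine is an ordinary regression problem, yet conditioning on their common information is impossible.

### 3.2 Arbitrary Intersections

Let $(X_t)$ be any family of real Borel functions. By (F2), $\bigcap_t\sigma(X_t)$ is the invariant σ-algebra of the equivalence relation generated by the relations $X_t(s)=X_t(s')$. This relation need not be Borel. For estimators that are Borel maps, we can drop that assumption.

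**Proposition 3.2** (Proof in B.2)**.** *Let $\mathcal G$ be the invariant σ-algebra of an arbitrary equivalence relation on $\mathbb S$. Exactly one of the following holds.*

*(i) $\mathcal G$ is countably generated. In this case one sequence $\mathcal G_n$ makes the plug-in estimator consistent for every $f$.*

*(ii) There is an open set $A$ such that every Borel estimator of $P(A|\mathcal G)$ has $\sup_P\limsup_ne_P(T_n)\ge1/4$.*

### 3.3 Iterated Limits

Suppose that $\sim$ is $F_\sigma$. This holds in the two examples above, for the exchangeable σ-algebra, and for continuous actions of σ-compact groups. Write $\sim$ as an increasing union of closed sets $F_m$ that contain the diagonal.

Let $\mathcal A$ be the algebra generated by a countable base of $\mathbb S$. Let $\mathcal D_m$ be the countable set of pairs $(l,u)$ of $\mathcal A$-simple functions with values in $\mathbb Q\cap[0,1]$ such that
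$$l(s)\le u(s')\quad\text{for all }(s,s')\in F_m .$$
This constraint is of the type used in Kantorovich duality, and it implies $l\le u$. Enumerate $\mathcal D_m$. Among its first $n$ pairs, take the first minimizer of the empirical mean of
$$L_m(l,u)=(f-u)^2+m\,(u-l),$$
and let $T_{m,n}$ be its component $u$.

**Proposition 3.3** (Proof in B.3)**.** *If $\sim$ is $F_\sigma$, then $\lim_m\limsup_ne_P(T_{m,n})=0$ for every $P$.*

One usually merges two such limits by tuning $m$ on the data, for instance by cross-validation. When $\omega>0$, Proposition 3.1 shows that every tuning rule fails.

Two limits need not be enough. Take $\mathbb S=[0,1]\times\mathbb R^{\mathbb N}$ and $f(y,x)=y$, and put $(y,x)\sim(y',x')$ if $\{j:x_j\ne x_j'\}\in\mathcal I$. Then $E(f|\mathcal G)$ is the best predictor of the response that is unaffected when any set of covariates in $\mathcal I$ is corrupted.

**Proposition 3.4** (Proof in B.4)**.** *In this setting, let $\mathcal I$ be a Borel ideal.*

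*(i) If $\mathcal I$ has a largest element, then one limit suffices.*

*(ii) If $\mathcal I$ is $F_\sigma$ and has no largest element, then two limits suffice and one does not.*

*(iii) If $\mathcal I$ is not $F_\sigma$, then no finite number of limits suffices.*

The ideal $\mathrm{Fin}$, which gives the tail σ-algebra, falls under (ii). So does $\{a:\sum_{j\in a}1/j<\infty\}$. The ideal of sets of density zero is not $F_\sigma$ (Ki and Linton, 1994) and falls under (iii).

## 4 Discussion

For invariant σ-algebras, the plug-in principle achieves consistency whenever it is achievable. Invariance is needed for this conclusion. The singletons of $[0,1]$ form a VC-class whose σ-algebra is not countably generated. The conditional expectation given this σ-algebra equals $f$ at the atoms of $P$ and a constant elsewhere. It can be estimated, because repeated sample points reveal the atoms. We do not have a characterization that covers all σ-algebras of Borel sets. We also do not know whether some Borel equivalence relation needs exactly three limits.

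## References

D. Blackwell and L. E. Dubins. On existence and non-existence of proper, regular, conditional distributions. *Ann. Probab.*, 3:741–752, 1975.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 22:106–117, 1994.

L. Devroye and L. Györfi. No empirical probability measure can converge in the total variation sense for all distributions. *Ann. Statist.*, 18:1496–1499, 1990.

S. Grünewälder. Plug-in estimators for conditional expectations and probabilities. In *AISTATS*, PMLR 84, 2018.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.*, 49:2129–2150, 2021.

A. C. Hansen. On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. *J. Amer. Math. Soc.*, 24:81–124, 2011.

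L. A. Harrington, A. S. Kechris, and A. Louveau. A Glimm–Effros dichotomy for Borel equivalence relations. *J. Amer. Math. Soc.*, 3:903–928, 1990.

A. Q. Jaffe. A strong duality principle for equivalence couplings and total variation. arXiv:2207.14239, 2022.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

H. Ki and T. Linton. Normal numbers and subsets of $\mathbb N$ with given densities. *Fund. Math.*, 144:163–179, 1994.

H. V. Lê. Estimating conditional expectation. arXiv:2608.09561, 2026.

L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, 31:140–150, 1960.

A. Louveau and G. Mokobodzki. On measures ergodic with respect to an analytic equivalence relation. *Trans. Amer. Math. Soc.*, 349:4815–4823, 1997.

C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–620, 1977.

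# Supplementary Material

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

For rational $t\in[0,1]$, no point of $C\cap\{v>t+c/2\}$ is equivalent to a point of $C\cap\{v<t-c/2\}$. By (F1), some $D_t\in\mathcal G$ contains the first set and misses the second. Put $g=\sup_t t\,\chi D_t$.

Let $s\in C$. If $s\in D_t$ then $t\le v(s)+c/2$, so $g(s)\le v(s)+c/2$. Also $s\in D_t$ whenever $t<v(s)-c/2$, so $g(s)\ge v(s)-c/2$. ∎

### A.2 Proof of Lemma 2.2

For rationals $p,q$ with $q-p>\delta$, consider the Borel set
$$W_{p,q}=\{(s,s'):s\sim s',\ f(s)\le p,\ f(s')\ge q\},$$
with $(s,s')\approx(t,t')$ if $s\sim t$. Let $\pi$ be the projection onto the first coordinate and put $D=\pi(W_{p,q})$.

Suppose that invariant Borel sets $W_1,W_2,\dots$ separate the classes of $\approx$. We claim that $D$ then lies in a smooth set. By (F1), choose $C_i\in\mathcal G$ containing $\pi(W_i)$ and missing $\pi(W_{p,q}\setminus W_i)$. The sets $C_i$ separate inequivalent points of $D$.

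We enlarge $D$ by a standard reflection argument. Let $N$ be the symmetric Borel set of inequivalent pairs that no $C_i$ separates. For analytic $A$, the set
$$N[A]=\{s:(s,t)\in N\text{ for some }t\in A\}$$
is analytic and invariant. Since $N[D]$ misses $D$, (F1) gives $B_1\in\mathcal G$ containing $D$ and missing $N[D]$. By symmetry $N[B_1]$ misses $D$, so (F1) gives $B_2\in\mathcal G$ containing $D$ and missing $N[B_1]$. No pair of points of $B_1\cap B_2$ lies in $N$. Thus $B_1\cap B_2$ is smooth, which proves the claim.

If the supposition held for all $(p,q)$, the union of the resulting smooth sets would be smooth. It would contain every class on which two values of $f$ differ by more than $\delta$, contradicting $\delta<\omega$.

Hence (F3) applies to some $W_{p,q}$ and gives a map $\varphi=(\varphi_0,\varphi_1)$ into it. Writing each coordinate of $\mathbb W$ as a finite block of bits identifies $\mathbb W$ with $\{0,1\}^{\mathbb N}$ and preserves the relation of differing in finitely many places. Then $\Phi(y,z)=\varphi_y(z)$ is the required copy. ∎

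### A.3 Proof of Lemma 2.3

For $a\in K$, let $\xi^a$ be the flow that equals $1$ exactly on the initial segments of $a$. Adding $\xi^a$ to $\xi$ preserves the law of $(\xi,U)$, flips $Y$, and changes $Z_j$ exactly for $j\in a$. In particular, $Y$ is a fair bit.

(a) Choose $a\in K\cap\mathcal I$. Adding $\xi^a$ keeps $\Phi(Y,Z)$ in its class. It therefore leaves $g$ unchanged and reverses the sign of $h$, so the integral vanishes.

(b) Let $\xi,\xi'$ be flows with $\xi(\emptyset)\neq\xi'(\emptyset)$, and put $\zeta=\xi+\xi'$. Then $\zeta(\emptyset)=1$, and every word at which $\zeta$ equals $1$ has a child at which $\zeta$ equals $1$. Following these children gives a sequence $a$ with $\zeta=1$ on all its initial segments. Since $K$ is closed, $a\in K$, and so $a\notin\mathcal I$.

For $j\in a$ we have $\xi_j\ne\xi_j'$. The corresponding values $Z_j,Z_j'$ therefore differ, whatever $U_j$ and $U_j'$ are. As $\mathcal I$ is closed under subsets, $\{j:Z_j\neq Z_j'\}\notin\mathcal I$.

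Thus, for a fixed key, the possible values of $\Phi(Y,Z)$ with $Y=1$ and those with $Y=0$ form two analytic sets to which (F1) applies. It follows that $h$ equals a $\mathcal G$-measurable function almost surely. Hence
$$\int hE(f|\mathcal G)\,dP_{K,\theta}=\int hf\,dP_{K,\theta}\ge\frac{q-p}2 .$$

(c) Generate $n+1$ observations from one random key and independent pairs $(\xi^{(i)},U^{(i)})$. The observations are Borel functions of these variables. The integrand is therefore measurable for the completed product measure, and Fubini's theorem applies.

Let $K,K'$ have the same initial segments of length $J$. Every flow on the tree of these segments extends to a flow on $K$ and to a flow on $K'$. So the restriction of $\xi$ to words of length at most $J$ has the same uniform law in both cases.

The probability that $U_j^{(i)}=U_j^{(i')}$ for some $j>J$ and $i\ne i'$ is at most $\binom{n+1}2 2^{-J}$. Condition on values of the $U^{(i)}$ with no such tie. The pads $\theta_j(U_j^{(i)})$ with $j>J$ are then independent and uniform, and they are independent of the flows and of $\theta_1,\dots,\theta_J$. The same is therefore true of the masked values $\xi_j^{(i)}+\theta_j(U_j^{(i)})$ with $j>J$.

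So the conditional law of the observations is the same for $K$ and $K'$. Since $|T_nh|\le1$, we obtain
$$|\psi_n(K)-\psi_n(K')|\le n(n+1)2^{-J}.\qquad∎$$

### A.4 Proof of Corollary 2.1

For every $P$,
$$\Big|\int T_n(\mathbf s,s)h(s)\,dP^{n+1}-\int hE(f|\mathcal G)\,dP\Big|\le e_P(T_n).$$
Put $r=\sup_P\limsup_ne_P(T_n)$ and $c=(q-p)/4$. Lemma 2.3(a,b) and Fatou's lemma in $\theta$ give
$$\limsup_n\psi_n(K)\le r\ \text{ if }K\cap\mathcal I\ne\emptyset,\qquad\liminf_n\psi_n(K)\ge2c-r\ \text{ if }K\cap\mathcal I=\emptyset.\tag{2}$$

Suppose $\mathcal I$ has no largest element. Then $M=\bigcup\mathcal I$ is not in $\mathcal I$. The finite subsets of $M$ are in $\mathcal I$, and its cofinite subsets are not. So $\mathcal I$ and its complement are both dense in the compact space of subsets of $M$.

Assume $r<c$. By (2), $a\in\mathcal I$ exactly when $\psi_n(\{a\})\le c$ for all large $n$, and $a\notin\mathcal I$ exactly when $\psi_n(\{a\})\ge c$ for all large $n$. By Lemma 2.3(c), both $\mathcal I$ and its complement are $F_\sigma$, and hence both are $G_\delta$. Two disjoint dense $G_\delta$ sets contradict Baire's theorem. Thus $r\ge c$.

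If the estimator is invariant, Lemma 2.3(a) with $g=T_n(\mathbf s,\cdot)$ gives $\psi_n(\{a\})=0$ for all finite $a\subseteq M$. By continuity $\psi_n(\{M\})=0$, and (2) yields $r\ge2c$.

Finally, suppose that $k$ limits suffice. Applying Fatou's lemma once for each limit gives (2) with $r=0$ and with iterated upper and lower limits. Hence
$$\{K:K\cap\mathcal I=\emptyset\}=\Big\{K:\liminf_{m_1}\cdots\liminf_{m_{k-1}}\liminf_n\psi_{m_1,\dots,m_{k-1},n}(K)>0\Big\}.$$
This set is Borel by Lemma 2.3(c), so $\mathcal I$ is $F_\sigma$ by (F4). ∎

## B Proofs for Section 3

We write $\eta$ for a $\mathcal G$-measurable version of $E(f|\mathcal G)$ with values in $[0,1]$, and $\|\cdot\|_2$ for the norm of $\mathcal L^2(P)$.

### B.1 Proof of Proposition 3.1

The lower bounds are trivial if $\omega=0$. Otherwise they follow from Lemma 2.2 and Corollary 2.1 by letting $\delta\uparrow\omega$.

For the upper bounds we first recall why the plug-in estimator is consistent for a countably generated σ-algebra $\mathcal H$. Let $\mathcal G_n$ be generated by the first $\lfloor\frac12\log_2n\rfloor$ generators of $\mathcal H$, so that it has at most $\sqrt n$ atoms. For an atom $A$, the estimate $c_A\in[0,1]$ satisfies $c_AP_n(A)=P_n(f\chi A)$. Therefore
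$$|c_AP(A)-P(f\chi A)|\le|(P_n-P)(A)|+|(P_n-P)(f\chi A)|.$$
The right side has mean at most $2\sqrt{P(A)/n}$. Summing over atoms and using the Cauchy–Schwarz inequality, the mean $\mathcal L^1$-distance between $E_n(f|\mathcal G_n)$ and $E(f|\mathcal G_n)$ is at most $2n^{-1/4}$. Martingale convergence then gives
$$E\,\|E_n(f|\mathcal G_n)-E(f|\mathcal H)\|_{\mathcal L^1(P)}\to0\quad\text{for every }P.\tag{3}$$

Now let $B$ attain the infimum in (1), with separating sets $C_i$. Lemma 2.1 gives a $\mathcal G$-measurable $g$ with $|f-g|\le\omega/2$ on $B^c$. Take $\mathcal H=\sigma(B,g,C_1,C_2,\dots)$, which does not depend on $P$.

By (F2), $\eta\chi B$ is $\mathcal H$-measurable. So $E(f|\mathcal H)=E(\eta|\mathcal H)$ equals $\eta$ almost surely on $B$. Comparing this projection with the $\mathcal H$-measurable function $\eta\chi B+g\chi B^c$ gives
$$\|\eta-E(f|\mathcal H)\|_2\le\|(\eta-g)\chi B^c\|_2\le\|(f-g)\chi B^c\|_2\le\omega/2 .$$
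By (3), the plug-in estimator has limiting error at most $\omega/2$.

For the bound on $R$, use
$$T_n=E_n(f|\mathcal G_n)\,\chi B+\tfrac12(f+g)\,\chi B^c .$$
Its error on $B$ tends to zero by (3). The functions $(f-\eta)\chi B^c$ and $(g-\eta)\chi B^c$ are orthogonal, so their sum and their difference have the same norm. Hence
$$\big\|\big(\tfrac12(f+g)-\eta\big)\chi B^c\big\|_2=\tfrac12\|(f-g)\chi B^c\|_2\le\omega/4 .$$
When $\omega=1$ we may take $B=\emptyset$ and $g=1/2$, which gives the rule $1/4+f/2$. ∎

### B.2 Proof of Proposition 3.2

By (3), countable generation implies the rest of (i) and excludes (ii). Suppose that (ii) fails. Replace $\sim$ by the relation of being separated by no set in $\mathcal G$. This does not change $\mathcal G$.

For each $A$ in a countable base, choose a Borel estimator of $P(A|\mathcal G)$ with worst-case limiting error below $1/4$. For $s\in A$ and $s'\notin A$, put $P=(\delta_s+\delta_{s'})/2$ and
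$$d_n(s,s')=\int|T_n-\tfrac12|\,dP^{n+1}.$$
This is a finite sum of Borel functions of $(s,s')$.

If $s\sim s'$, then $P(A|\mathcal G)=1/2$, so $\limsup_n d_n<1/4$. Otherwise $P(A|\mathcal G)=\chi A$ almost surely, so $\liminf_n d_n>1/4$. Thus $\sim$ is Borel on $A\times A^c$. These countably many rectangles cover the complement of the diagonal, so $\sim$ is Borel.

Proposition 3.1 now gives $\omega(\chi A,\mathcal G)<1$, and hence $\omega(\chi A,\mathcal G)=0$. So there is a smooth set $B_A$ outside which $A$ splits no class. Outside the smooth set $B=\bigcup_AB_A$ all classes are singletons. Every Borel subset of $B^c$ is therefore invariant, and $B^c$ is smooth as well. Thus $\mathbb S$ is smooth and $\mathcal G$ is countably generated. ∎

### B.3 Proof of Proposition 3.3

Fix $P$ and put $\rho=\|f-\eta\|_2^2$.

*Step 1: $\inf_{\mathcal D_m}PL_m\le\rho$ for every $m$.* Let $A\in\mathcal G$ and $\epsilon>0$. Choose compact sets $H\subseteq A$ and $H'\subseteq A^c$ with $P(H\cup H')>1-\epsilon$. The compact rectangle $H\times H'$ misses the closed set $F_m$. Hence there are finite unions of basic open sets $O\supseteq H$ and $O'\supseteq H'$ such that $O\times O'$ misses $F_m$. The pair $(\chi O,1-\chi O')$ lies in $\mathcal D_m$, and both components equal $\chi A$ on $H\cup H'$.

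The set $\mathcal D_m$ is closed under finite averages, and $\eta$ is the uniform limit of $k^{-1}\sum_{i\le k}\chi\{\eta\ge i/k\}$. So $(\eta,\eta)$ lies in the $\mathcal L^1$-closure of $\mathcal D_m$, which proves the claim.

*Step 2: for every $\epsilon>0$ and all large $m$, each $(l,u)\in\mathcal D_m$ with $PL_m(l,u)\le\rho+1/m$ satisfies $\|u-\eta\|_2\le\epsilon$.* Otherwise there are $m_i\to\infty$ and such pairs $(l_i,u_i)\in\mathcal D_{m_i}$ with $\|u_i-\eta\|_2>\epsilon$. They satisfy $P(u_i-l_i)\le2/m_i$. After passing to a subsequence, $u_i$ converges weakly in $\mathcal L^2(P)$ to a Borel function $v$ with values in $[0,1]$.

By Mazur's lemma, there are convex combinations $(\bar l_j,\bar u_j)$ of pairs with $m_i\ge j$ such that $\bar u_j\to v$ in norm. Then $\bar l_j\to v$ in $\mathcal L^1(P)$ as well. Along a subsequence, both converge to $v$ at every point of a Borel set $C$ of full measure.

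If $s,s'\in C$ are equivalent, then $(s,s')\in F_j$ for all large $j$, and so $\bar l_j(s)\le\bar u_j(s')$. This gives $v(s)\le v(s')$, and by symmetry $v(s)=v(s')$. By Lemma 2.1 with $c=0$, $v$ is almost surely equal to a $\mathcal G$-measurable function. Therefore
$$\rho+\|v-\eta\|_2^2=\|f-v\|_2^2\le\liminf_i\|f-u_i\|_2^2\le\limsup_i\|f-u_i\|_2^2\le\rho .$$
So $v=\eta$ almost surely, and the norms of $f-u_i$ converge to the norm of their weak limit. This forces $u_i\to\eta$ in norm, a contradiction.

*Step 3.* For fixed $m$ the losses take values in $[0,m+1]$. By Hoeffding's inequality and a union bound, the maximum of $|(P_n-P)L_m|$ over the first $n$ pairs tends to zero in probability. By Step 1, the selected pair has $PL_m\le\rho+1/m$ with probability tending to one. Step 2 then gives $\limsup_ne_P(T_{m,n})\le\epsilon$ for all large $m$. ∎

### B.4 Proof of Proposition 3.4

If $M$ is the largest element of $\mathcal I$, then $\mathcal G$ is generated by the coordinates $x_j$ with $j\notin M$, and (3) proves (i).

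Embedding each finite set $\{0,1\}^j\times V_j$ into $\mathbb R$ gives an $\mathcal I$-copy with levels $0$ and $1$. Corollary 2.1 then proves (iii) and the negative part of (ii).

By Proposition 3.3, it remains to show that $\sim$ is $F_\sigma$ when $\mathcal I$ is. Write $\mathcal I=\bigcup_m\mathcal I_m$ with $\mathcal I_m$ compact. Replacing $\mathcal I_m$ by the compact set $\{a\cap b:a\in\mathcal I_m,\ b\subseteq\mathbb N\}$, we may assume that it is closed under subsets.

A set then lies outside $\mathcal I_m$ exactly when one of its finite subsets does. For a finite set $a$, the condition that $x_j\ne x_j'$ for all $j\in a$ is open. Hence the condition $\{j:x_j\neq x_j'\}\in\mathcal I_m$ is closed, and $\sim$ is the union of these closed sets. ∎
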